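\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-free Convex Regression in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a Lipschitz convex function of $d$ variables from $n$ noisy evaluations is a basic problem of shape-constrained learning. Its minimax squared risk is of order $n^{-4/(d+4)}$, and least squares misses this rate when $d\ge5$. The estimator of Kur and Putterman attains it up to logarithmic factors in time $n^{O(d)}$, provided that the inputs have a known density bounded above and below. We attain the rate with no logarithmic factor for \emph{every} input distribution, known or not, assuming only that the noise has bounded variance. For fixed $d$, our estimator reads the data once, performs $O(n)$ operations, uses $o(n)$ memory and makes each prediction in constant time. It repeatedly lowers a convex upper bound on the regression function. The cells on which it averages are computed from this upper bound, so the data never have to certify that the regression function is nearly affine on a cell. We also treat arbitrary fixed designs and support function measurements in arbitrary directions, and we give a variant with convex output that loses a factor $(\log n)^{4/(d+4)}$.
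\end{abstract}

\section{Introduction}

We study convex regression with no assumption on the design. The learner observes $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
\[
Y=f(X)+Z,\qquad \E[Z\mid X]=0,\qquad \E[Z^2\mid X]\le1 .
\]
The input $X$ has an arbitrary unknown distribution $\mu$ on the unit ball $\B\subset\R^d$. An estimator $\hat f$ is judged by its error at a fresh input,
\begin{equation}\label{eq:risk}
R_{n,p}(\hat f):=\E\,|\hat f(X)-f(X)|^p ,
\end{equation}
and $p=2$ is the case of main interest. We assume that
\begin{equation}\label{eq:class}
f:\R^d\to\R\ \text{ is convex and $1$-Lipschitz, and }\ |f|\le1\ \text{ on }\B .
\end{equation}
This is only a normalization. An $L$-Lipschitz convex function on a convex subset of $\B$ extends to $\R^d$ by $x\mapsto\inf_y\{f(y)+L\|x-y\|\}$. If the original function is bounded by $L_0$ and the noise variance by $\sigma^2$, one divides the responses by $L_0+2L+\sigma$. The distribution $\mu$ may be discrete or singular, and its support may have any shape.

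Throughout, $d$ is fixed. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d$, and on $p$ in risk bounds. Time is counted in arithmetic operations, comparisons, roundings and memory accesses. We write $\B(x,r)$ for a closed Euclidean ball, $|A|$ for the volume of a set $A$, and $q(x):=\|x\|^2$.

\paragraph{Related Works}
The metric entropy of the class~\eqref{eq:class} has order $\eps^{-d/2}$ \cite{bronshtein}, which leads to the minimax rate $n^{-4/(d+4)}$. Least squares over maxima of about $n^{d/(d+4)}$ affine functions attains this rate up to a logarithm for general designs \cite{balazs}; see also \cite{hanwellner}. That optimization problem is not convex, and no efficient algorithm for it is known. Least squares over the whole class is a convex program \cite{seijo,mazumder}, but for $d\ge5$ its worst-case risk is $n^{-2/d}$ up to logarithms \cite{kggs}. The same failure occurs when a convex body is estimated from its support function \cite{krg}. The adaptive partitioning method of \cite{hannah} is fast and consistent, but is not known to be minimax.

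The closest work is that of Kur and Putterman \cite{kp}, who gave the first polynomial-time estimator with a nearly minimax risk for $d\ge5$. It needs a known design density bounded above and below, runs in time $n^{O(d)}$, and loses a factor of up to $(\log n)^{3d}$. In their Remark~4 they conjecture that the logarithms in their bound are unnecessary. They also contrast their running time with the $n^{O(1)}$ time of least squares, and note that their method depends on the design being random.

Our geometric tools come from the theory of Macbeath regions \cite{elr,baranylarman}. Arya, da Fonseca and Mount \cite{afm} arranged these regions in a hierarchy of bounded degree to answer membership queries for a \emph{known} polytope. We use a hierarchy of the same kind for a function that is learned while the hierarchy is built.

\paragraph{Contributions}
We show that the minimax rate of convex regression requires neither a regular design nor more than linear time. Theorem~\ref{thm:main} gives an estimator with $R_{n,p}\lesssim n^{-2p/(d+4)}$ for every $\mu$ and every $1\le p<(d+4)/2$. It is computed in one pass and $O(n)$ worst-case time, and it is evaluated in $O(1)$ time. We know of no earlier estimator that attains this rate for arbitrary designs in near-linear time when $d\ge5$, even up to logarithms.

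The proof rests on two facts. First, the gap between $f$ and any convex upper bound satisfies a Harnack inequality on the regions where the \emph{upper bound} is nearly affine. A plain average therefore measures this gap, wherever the inputs lie. Second, the numbers of such regions in small neighborhoods obey a sum-of-squares bound. This bound pays for all the geometric computations and also removes the logarithms.

Section~\ref{sec:ext} extends the result to fixed designs, to convex outputs and to support functions.

\section{Warm-up: Regression on an Unknown Partition}

We first recall how the design assumption enters the closest earlier method. We then explain, in dimension one, how to avoid it.

\subsection{The Estimator of Kur and Putterman \cite{kp}}

Their starting point is that $f$ is close in $L_2$ to a function that is affine on each of about $n^{d/(d+4)}$ simplices. These simplices are unknown. The estimator therefore enumerates $n^{O(d)}$ candidates, fits an affine function on each, and estimates the error of each fit. A convex program then finds a convex function that agrees with all fits within their errors.

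The enumeration accounts for the running time. The error estimates use the fact that the inputs fill each simplex, and this has no counterpart for a general design. For instance, inputs on a sphere centered at the origin do not distinguish $\|x\|$ from a constant. The data then cannot tell whether $f$ is nearly affine on their convex hull.

\subsection{Intuition in Dimension One}

\paragraph{The benchmark}
The following known lower bound fixes our target. It is not used in the proofs.

\begin{proposition}[\cite{balazs}; see also \cite{kp}]\label{prop:lower}
Let $\mu$ be uniform on a cube inscribed in $\B$ and let the noise be standard Gaussian. There is $c_d>0$ such that, for all large $n$ and every estimator, some $f$ satisfying~\eqref{eq:class} has $R_{n,2}\ge c_d\,n^{-4/(d+4)}$.
\end{proposition}

\paragraph{A hypothetical estimator}
Let $d=1$. Since $f'$ has total variation at most $2$, we can cut $[-1,1]$ into $O(m)$ intervals of length at most $1/m$ inside which $f'$ varies by at most $1/m$. On each of them, $f$ is within $\delta=m^{-2}$ of an affine function. Linear least squares on each interval has in-sample risk $O(m^{-4}+m/n)$ for any design, which is $O(n^{-4/5})$ for $m\approx n^{1/5}$. This estimator is hypothetical because the intervals depend on $f$. In higher dimension the pieces also have unknown orientations and aspect ratios.

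\paragraph{Taking the partition from an upper bound}
Suppose that we know a convex function $G\ge f$, and cut the domain according to $G$ instead of $f$. On a piece where $\ell\le G\le\ell+\delta$ with $\ell$ affine, the function $\ell+\delta-f$ is concave and nonnegative. Such a function is almost constant, in the multiplicative sense, near the middle of the piece. This holds in every dimension.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $K=-K$ be convex, let $\varphi$ be concave and nonnegative on $c+K$, and let $0<\eta<1$. Then $\varphi(x)\le\frac{1+\eta}{1-\eta}\,\varphi(x')$ for all $x,x'\in c+\eta K$.
\end{lemma}

\begin{proof}
Let $v\in K$. Concavity and $\varphi(c\pm v)\ge0$ give $\varphi(c\pm\eta v)\ge(1-\eta)\varphi(c)$. Hence also $\varphi(c+\eta v)\le2\varphi(c)-\varphi(c-\eta v)\le(1+\eta)\varphi(c)$.
\end{proof}

So about $\delta^{-2}$ observations placed \emph{anywhere} in the middle part of a piece establish one of two statements. Either $G-f\lesssim\delta$ on all of that part, or $G$ can be lowered by $\delta$ on all of it without crossing $f$. After lowering $G$ where this is allowed, we take the convex envelope, decrease $\delta$ and repeat. The envelope remains above $f$, and its convexity keeps the number of pieces small in the next round.

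\section{Distribution-free Convex Regression}

We now carry out this plan in dimension $d$. The proofs are in the appendix.

\subsection{Cells Fitted to a Convex Function}

Call $G:\R^d\to\R$ \emph{admissible} if it is convex and $|G-aq|\le12$ for some $a\in[1,2]$. For such a $G$ and $0<\delta\le1$, let
\[
\Delta_G(x,v):=G(x+v)+G(x-v)-2G(x)+2\|v\|^2,\qquad
K(x):=\{v:\Delta_G(x,v)\le\delta\}.
\]
The function $\Delta_G(x,\cdot)$ is the second difference of $G+q$. It is even, convex and zero at the origin, so $K(x)$ is a symmetric convex body contained in $\sqrt\delta\,\B$. It plays the role of a Macbeath region. If the affine function $\ell$ supports $G$ at $x$, then
\begin{equation}\label{eq:flat}
0\le(G-\ell)(x+v)\le t\delta-2\|v\|^2\qquad\text{for } v\in tK(x),\ 0\le t\le1 .
\end{equation}
Two symmetric bodies $K,K'$ are \emph{$t$-comparable} if $K\subset tK'$ and $K'\subset tK$. The next lemma is a functional form of the classical stability of Macbeath regions \cite{elr}.

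\begin{lemma}[Stability]\label{lem:stable}
If $y\in x+K(x)/8$, then $K(x)$ and $K(y)$ are $4$-comparable.
\end{lemma}

We approximate these bodies using dyadic scalings and integer shears, as in shearlet systems \cite{guolabate}. A \emph{shape} is a matrix $U=AD$, where $A$ is an upper triangular integer matrix with unit diagonal and $D$ is diagonal with diagonal entries in $\{2^k:k\in\Z\}$. Let $Q_U:=U^{-1}[-1,1]^d$. Two shapes are $t$-comparable if their parallelepipeds are.

\begin{lemma}[Shapes]\label{lem:shapes}
There is $\kappa=\kappa(d)\ge1$ such that the following hold for every symmetric convex body $K$.
\begin{enumerate}[label=(\alph*),nosep]
\item Some shape $U$ satisfies $Q_U\subset K\subset\kappa Q_U$.
\item If $Q_U\subset K$ and $|K|\le\kappa^d|Q_U|$, then $K\subset d\kappa^dQ_U$.
\item At most $(2t^2+1)^{d^2}$ shapes are $t$-comparable with a given shape. For fixed $t$ they can be listed in $O(1)$ time.
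\end{enumerate}
\end{lemma}

Set $\Lambda:=768\,d\kappa^d$. A \emph{cell} is a pair $P=(U,c)$ with $c\in U^{-1}(2\Z^d)$. We identify it with the set $c+Q_U$ and write $P^+:=c+2Q_U$. The cells of any one shape tile $\R^d$. A cell is \emph{fitted} to $(G,\delta)$ if
\begin{equation}\label{eq:fit}
48\,Q_U\subset K(c)\subset\Lambda Q_U .
\end{equation}

\begin{lemma}[Few close pairs]\label{lem:pairs}
Let $G$ be admissible, $0<\delta\le1$ and $\rho\ge1$. Then
\begin{equation}\label{eq:moment}
\int_{\rho\B}\frac{dx}{|K(x)|^2}\lesssim\rho^d\delta^{-d}.
\end{equation}
Consequently, for $r\ge\sqrt\delta$, the number of ordered pairs of fitted cells, equal or not, whose centers lie in $\rho\B$ and are within distance $r$ of each other is
\[
O\big(\rho^d\,(r/\sqrt\delta)^d\,\delta^{-d/2}\big).
\]
\end{lemma}

One ball of radius $\sqrt\delta$ can contain polynomially many fitted cells in $1/\delta$. The lemma says that the \emph{squares} of these local counts still sum to $O(\delta^{-d/2})$. A related count of Macbeath regions according to their volume appears in \cite{aafm}. We prove~\eqref{eq:moment} by changing variables through the gradient of a logarithmic Laplace transform, a device used by Klartag \cite{klartag}.

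\subsection{The Estimator}

Let $\eps:=n^{-2/(d+4)}$ and $\delta_j:=(1.1)^j\eps$. Let $J$ be the least $j\ge0$ with $\delta_j\ge1/2$, so that $J=O(1+\log n)$ and $\delta_J\le1$. Define
\[
r_j:=4(j+1)\sqrt{\delta_j},\qquad b_j:=50\,r_j,\qquad\text{and, for } j\ge1,\qquad \gamma_j:=\frac1{j(j+1)},\qquad n_j:=\lfloor\gamma_jn\rfloor .
\]
Algorithm~\ref{alg} goes from level $J$ down to level $0$ and uses $n_j$ fresh observations at level $j$. Note that $\sum_jn_j\le n$. At level $j$ it holds a family $\cP_j$ of cells and a convex function $G_j$, which is meant to lie just above
\[
F_j:=f+\frac{q}{j+1}.
\]
Thus $F_{j-1}=F_j+\gamma_jq$. Adding this small curvature at each level makes the convex envelope a local operation. We write $K_j$ for the bodies associated with $(G_j,\delta_j)$. For $P\in\cP_j$, we let $\ell_P$ be an affine function supporting $G_j$ at the center of $P$.

A \emph{locator} is a measurable map $\pi_j:\B\to\cP_j$, determined by the cells of levels $j,\dots,J$, such that $x\in\pi_j(x)^+$ for all $x\in\B$. The risk bound holds for any locators, and Appendix~\ref{app:time} constructs fast ones. We describe the algorithm on all of $\R^d$, although only finitely many cells are ever computed. Ties are broken by a fixed rule.

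\begin{algorithm}[ht]
\caption{Descending convex envelopes}\label{alg}
\textbf{Init:} $G_J:=1+q+q/(J+1)$. Let $\cP_J$ be all cells of shape $2^kI$, where $192\sqrt d\le2^k<384\sqrt d$.

\smallskip
\textbf{For} $j=J,\dots,1$:
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \emph{Average.} Read the next $n_j$ observations and send each to the cell $\pi_j(X_i)$. Let $\bar Y_i$ be $Y_i$ clipped to $[-1/\delta_j,1/\delta_j]$. Let $S_P$ be the mean, over the observations sent to $P$, of
\[
\ell_P(X_i)+\delta_j-\frac{q(X_i)}{j+1}-\bar Y_i .
\]
\item \emph{Mark.} Let $N_P$ be the number of cells of $\cP_j$ with center within $2b_j$ of the center of $P$. Mark $P$ if it received at least $m_P:=11\delta_j^{-2}(dj+\log N_P)$ observations and $S_P\ge4\delta_j$.
\item \emph{Lower.} Let $H_j:=G_j+\gamma_jq$. Let $G_{j-1}$ be the supremum of the affine functions $\ell$ with
\begin{equation}\label{eq:lp}
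\ell(v)\le H_j(v)-\delta_j\mathbf 1\{P\text{ is marked}\}\quad\text{for all } P\in\cP_j\text{ and all vertices $v$ of }P^+ .
\end{equation}
\item \emph{Refit.} For each $P=(U,c)\in\cP_j$, consider the shapes $U'$ that are $\Lambda$-comparable with $U$ and satisfy $192\,Q_{U'}\subset K_{j-1}(c)$. Choose one that maximizes $|Q_{U'}|$. The \emph{children} of $P$ are the cells of shape $U'$ that meet $P$. Let $\cP_{j-1}$ be the set of all children, without repetitions.
\end{enumerate}
\textbf{Output:} $\hat f(x):=\ell_{\pi_0(x)}(x)-q(x)$.
\end{algorithm}

The next two lemmas hold for every data set.

\begin{lemma}[Invariants]\label{lem:inv}
The algorithm is well defined. Each $G_j$ is admissible, and $\cP_j$ covers $\R^d$ with cells fitted to $(G_j,\delta_j)$. For $j\ge1$ and $P\in\cP_j$,
\begin{equation}\label{eq:sandwich}
H_j-\delta_j\ \le\ G_{j-1}\ \le\ H_j+\frac{\delta_j}{24}-\delta_j\mathbf 1\{P\text{ is marked}\}\qquad\text{on }P^+ .
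\end{equation}
Moreover, $K_{j-1}(x)$ and $K_j(x)$ are $5$-comparable for every $x$.
\end{lemma}

\begin{lemma}[Locality]\label{lem:local}
Let $j\ge1$ and $w\in\R^d$. Maximize $\ell(w)$ over affine $\ell$, keeping in~\eqref{eq:lp} only the cells with center in $\B(w,r_j)$. This linear program has value $G_{j-1}(w)$, and every maximizer supports $G_{j-1}$ at $w$.
\end{lemma}

Locality has two uses. It lets us evaluate $G_{j-1}$ from nearby cells alone, and it confines the damage caused by a wrongly marked cell. Combined with Lemma~\ref{lem:pairs}, it gives the main result.

\begin{theorem}\label{thm:main}
Let $d,n\ge1$ and $1\le p<(d+4)/2$. For every distribution $\mu$ on $\B$ and every $f$ satisfying~\eqref{eq:class}, the output of Algorithm~\ref{alg} satisfies
\[
R_{n,p}(\hat f)\lesssim n^{-2p/(d+4)} .
\]
In particular, $R_{n,2}(\hat f)\lesssim n^{-4/(d+4)}$. On every data set, the algorithm can be run in one pass, with $O(n)$ operations and $O(n^{(d+1)/(d+4)})$ words of memory. Afterwards, $\hat f(x)$ can be computed in $O(1)$ operations for any $x\in\B$.
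\end{theorem}

\paragraph{Discussion:}
Compared with \cite{kp}, the time falls from $n^{O(d)}$ to $O(n)$, the logarithms disappear, and the design is unrestricted. The algorithm does not depend on $\mu$ or $p$. It needs only the upper bounds used for the normalization~\eqref{eq:class}. The hidden constants grow very quickly with $d$, so the theorem is a statement about fixed dimension and we make no claim of practicality.

\paragraph{On Optimality:}
By Proposition~\ref{prop:lower} and Jensen's inequality, the rate is minimax for $2\le p<(d+4)/2$. No estimator attains it for all designs when $p>(d+4)/2$. To see this, let $n\ge2$, let $\mu$ give mass $1/n$ to a unit vector $e$ and the rest to the origin, and let $f=\pm\ip e\cdot$. With probability at least $1/4$ the point $e$ is never observed. One of the two signs therefore has $R_{n,p}\ge1/(4n)$, which is of larger order than $n^{-2p/(d+4)}$.

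\subsection{Fixed Designs, Convex Outputs and Support Functions}\label{sec:ext}

\begin{corollary}\label{cor}
Let $n\ge3$ and $1\le p<(d+4)/2$. Each of the following can be computed in $O(n)$ time.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary fixed inputs $x_1,\dots,x_n\in\B$ and independent centered noise of variance at most $1$, randomized fitted values with $\frac1n\sum_i\E|\hat y_i-f(x_i)|^p\lesssim n^{-2p/(d+4)}$.
\item For every $\mu$, a convex $1$-Lipschitz estimator $\tilde f$, specified as the envelope of $O(n^{d/(d+4)})$ points, with $R_{n,p}(\tilde f)\lesssim(\log n/n)^{2p/(d+4)}$.
\item For the support function $h$ of a convex body in the unit ball of $\R^{d+1}$, observed with noise as above in directions drawn from any distribution on the sphere, an estimator of $h$ with squared risk $O(n^{-4/(d+4)})$ under that distribution.
\end{enumerate}
\end{corollary}

\paragraph{Discussion:}
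The rate in (c) is the minimax rate for that problem \cite{guntuboyina}. The estimator of Theorem~\ref{thm:main} need not be convex. The convex estimator in (b) loses a logarithm, and we do not claim constant evaluation time for it. We leave open whether a convex output can reach the exact rate in linear time.

{\small
\begin{thebibliography}{99}
\bibitem{aafm} R.~Arya, S.~Arya, G.~D. da Fonseca and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{SODA}, 2020.
\bibitem{afm} S.~Arya, G.~D. da Fonseca and D.~M. Mount. Optimal approximate polytope membership. \emph{SODA}, 2017. arXiv:1612.01696.
\bibitem{balazs} G.~Bal\'azs, A.~Gy\"orgy and C.~Szepesv\'ari. Near-optimal max-affine estimators for convex regression. \emph{AISTATS}, 2015.
\bibitem{baranylarman} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 1988.
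\bibitem{bronshtein} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 1976.
\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 2013.
\bibitem{elr} G.~Ewald, D.~G. Larman and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 1970.
\bibitem{guntuboyina} A.~Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. \emph{Annals of Statistics}, 2012.
\bibitem{guolabate} K.~Guo and D.~Labate. Optimally sparse multidimensional representation using shearlets. \emph{SIAM Journal on Mathematical Analysis}, 2007.
\bibitem{hanwellner} Q.~Han and J.~A. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.
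\bibitem{hannah} L.~A. Hannah and D.~B. Dunson. Multivariate convex regression with adaptive partitioning. \emph{Journal of Machine Learning Research}, 2013.
\bibitem{klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geometric and Functional Analysis}, 2006.
\bibitem{kggs} G.~Kur, F.~Gao, A.~Guntuboyina and B.~Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044, 2020.
\bibitem{kp} G.~Kur and E.~Putterman. An efficient minimax optimal estimator for multivariate convex regression. \emph{COLT}, 2022. arXiv:2205.03368.
\bibitem{krg} G.~Kur, A.~Rakhlin and A.~Guntuboyina. On suboptimality of least squares with application to estimation of convex bodies. \emph{COLT}, 2020. arXiv:2006.04046.
\bibitem{mazumder} R.~Mazumder, A.~Choudhury, G.~Iyengar and B.~Sen. A computational framework for multivariate convex regression and its variants. arXiv:1509.08165, 2015.
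\bibitem{megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. \emph{Journal of the ACM}, 1984.
\bibitem{seijo} E.~Seijo and B.~Sen. Nonparametric least squares estimation of a multivariate convex regression function. \emph{Annals of Statistics}, 2011.
\end{thebibliography}
}

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Cells Fitted to a Convex Function}

In this section $\Gamma:=G+q$, so that $\Delta_G(x,v)=\Gamma(x+v)+\Gamma(x-v)-2\Gamma(x)$.

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $\ell$ support $\Gamma$ at $x$. Then $0\le\Gamma-\ell\le\delta$ on $x+K(x)$. Suppose that $y\in x+K(x)/2$ and $v\in K(x)/2$. Both points $y\pm v$ lie in $x+K(x)$, so $\Delta_G(y,v)\le2\delta$, and $v/2\in K(y)$ by convexity. We have shown that
\[
y\in x+K(x)/2\quad\Longrightarrow\quad K(x)\subset4K(y).
\]
If $y\in x+K(x)/8$, this gives $x\in y+K(y)/2$. Exchanging $x$ and $y$ then gives $K(y)\subset4K(x)$. \qed

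\subsection{Proof of Lemma~\ref{lem:shapes}}

(a) By John's theorem, some ellipsoid $E=\{v:\|Tv\|\le1\}$ satisfies $E\subset K\subset\sqrt d\,E$. By the QR decomposition we may take $T$ upper triangular with positive diagonal. Choose powers of two $D_{ii}\in[T_{ii},2T_{ii})$. Write $T=SA'D$, where $S$ is diagonal with entries in $(1/2,1]$ and $A'$ is upper triangular with unit diagonal.

If $M$ is upper triangular with unit diagonal, then for $k>i$,
\[
(MA')_{ik}=M_{ik}+\sum_{i\le l<k}M_{il}A'_{lk}.
\]
We can therefore choose $M_{ik}\in[-1/2,1/2]$, in increasing order of $k$, so that $A:=MA'$ has integer entries. The shape $U=AD$ equals $MS^{-1}T$. Both $MS^{-1}$ and its inverse have norm $O(1)$, so $Q_U$ is $O(1)$-comparable with $K$. Multiplying $U$ by a suitable power of two gives (a).

(b) After a linear change of variables, $Q_U=[-1,1]^d$. Let $v\in K$. The body $K$ contains the double cone with apexes $\pm v$ over the section $Q_U\cap\{x_i=0\}$. This cone has volume $|v_i|\,|Q_U|/d$. Hence $|v_i|\le d\kappa^d$ for every $i$.

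(c) Let $U=AD$ be $t$-comparable with $U_0=A_0D_0$, and put $W:=UU_0^{-1}=A(DD_0^{-1})A_0^{-1}$. The entries of $W$ and $W^{-1}$ are at most $t$ in absolute value. The triangular matrix $W$ has diagonal $DD_0^{-1}$, whose entries are thus powers of two in $[1/t,t]$. Since $A$ and $A_0^{-1}$ are integer matrices, every entry of $W$ is a multiple of $2^{-\lfloor\log_2t\rfloor}$. This leaves at most $2t^2+1$ values for each entry, and these can be enumerated. \qed

\subsection{Proof of Lemma~\ref{lem:pairs}}

We have $|\Gamma-aq|\le12$ for some $a\in[2,3]$. The convex conjugate therefore satisfies $|\Gamma^*-q/(4a)|\le12$. Define the smooth function
\[
\Phi(x):=\delta\log\int_{\R^d}\exp\Big(\frac{\ip x\xi-\Gamma^*(\xi)}{\delta}\Big)\,d\xi .
\]
Fix $x$, and let $\xi$ be a random vector with density proportional to $e^{-\psi}$, where
\[
\psi(\xi):=\frac{\Gamma(x)+\Gamma^*(\xi)-\ip x\xi}{\delta}\ge0 .
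\]
Let $m$ be its mean and $\Sigma$ its covariance matrix. Then $\nabla\Phi(x)=m$ and $\nabla^2\Phi(x)=\Sigma/\delta\succ0$. The function $\psi$ is convex and vanishes at a subgradient $\xi_0\in\partial\Gamma(x)$.

\paragraph{Step 1: the gradient of $\Phi$ is bounded.}
Convexity gives $\psi(\xi)\le\ip{\nabla\psi(\xi)}{\xi-\xi_0}$ almost everywhere. Since $\psi$ is locally Lipschitz and grows quadratically, we may integrate by parts, which yields $\E\psi(\xi)\le d$. On the other hand,
\[
\delta\psi(\xi)\ge\frac{\|\xi-2ax\|^2}{4a}-24 .
\]
Hence $\|\nabla\Phi(x)-2ax\|^2\le12(24+d)$. The map $\nabla\Phi$ is injective, so a change of variables gives
\begin{equation}\label{eq:jac}
\int_{\rho\B}\det\nabla^2\Phi(x)\,dx=|\nabla\Phi(\rho\B)|\lesssim\rho^d .
\end{equation}

\paragraph{Step 2: the variance is large in directions outside $K(x)$.}
Let $v\notin K(x)$. After replacing $v$ by $-v$ if necessary,
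\[
g:=\Gamma(x+v)-\Gamma(x)-\ip{\xi_0}v>\delta/2 .
\]
Take $\xi_1\in\partial\Gamma(x+v)$. Since $\Gamma^*(\xi_1)=\ip{x+v}{\xi_1}-\Gamma(x+v)$, we have
\[
h:=\ip{\xi_1-\xi_0}v=\delta\psi(\xi_1)+g .
\]
In particular $h>\delta/2$ and $\psi(\xi_1)\le h/\delta$. By convexity, the point $\xi_2:=\xi_0+\frac\delta{2h}(\xi_1-\xi_0)$ has $\psi(\xi_2)\le1/2$. It also satisfies $\ip{\xi_2-\xi_0}v=\delta/2$. So some $\zeta\in\{\xi_0,\xi_2\}$ has $\psi(\zeta)\le1/2$ and $|\ip{\zeta-m}v|\ge\delta/4$.

For every $\xi$, convexity and $\psi\ge0$ give $\psi(\frac{\xi+\zeta}2)\le\psi(\xi)+\frac14$. We substitute $\xi\mapsto\frac{\xi+\zeta}2$ in the integral that defines $v^\top\Sigma v$ and then apply Jensen's inequality:
\[
v^\top\Sigma v\ \ge\ 2^{-d}e^{-1/4}\,\E\Big\langle\frac{\xi+\zeta}2-m,\,v\Big\rangle^2\ \ge\ 2^{-d-3}\ip{\zeta-m}v^2\ \ge\ 2^{-d-7}\delta^2 .
\]
Thus $K(x)$ contains the ellipsoid $\{v:v^\top\Sigma v<2^{-d-7}\delta^2\}$. It follows that
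\[
|K(x)|^{-2}\lesssim\delta^{-2d}\det\Sigma=\delta^{-d}\det\nabla^2\Phi(x).
\]
Together with~\eqref{eq:jac}, this proves~\eqref{eq:moment}.

\paragraph{Step 3: counting pairs.}
If $x$ lies in a fitted cell $P$ of shape $U$, then~\eqref{eq:fit} and Lemma~\ref{lem:stable} give $12Q_U\subset K(x)\subset4\Lambda Q_U$. This has two consequences. First,
\[
\int_P\frac{dx}{|K(x)|}\ge(4\Lambda)^{-d}.
\]
Second, the fitted cells that contain $x$ have pairwise $\Lambda$-comparable shapes. By Lemma~\ref{lem:shapes}(c) there are $O(1)$ of them.

Partition $\R^d$ into cubes $C$ of side $r$. Let $\nu_C$ be the number of fitted cells with center in $C\cap\rho\B$. These cells lie in $C':=3C\cap2\rho\B$, where $3C$ is the concentric cube of side $3r$. By the two consequences and the Cauchy--Schwarz inequality,
\[
\nu_C^2\lesssim\Big(\int_{C'}\frac{dx}{|K(x)|}\Big)^2\lesssim r^d\int_{C'}\frac{dx}{|K(x)|^2}.
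\]
Centers within distance $r$ lie in equal or adjacent cubes. The number of pairs is therefore at most $3^d\sum_C\nu_C^2$, which is $O(r^d\rho^d\delta^{-d})$ by~\eqref{eq:moment}. \qed

\section{Construction and Running Time}

\subsection{Proof of Lemma~\ref{lem:inv}}

We use downward induction on $j$. The function $G_J$ is admissible, and $K_J(x)$ is a ball with radius in $[1/4,1/2]$. For $U=2^kI$ we have $48Q_U\subset\B/4$ and $\B/2\subset\Lambda Q_U$. So the cells of $\cP_J$ are fitted, and they tile $\R^d$.

Assume the claims down to level $j\ge1$, and write $\delta=\delta_j$. The numbers $N_P$ are finite by Lemma~\ref{lem:pairs}.

\paragraph{The new function.}
Every affine minorant of the convex function $H_j-\delta$ satisfies~\eqref{eq:lp}. This gives the lower bound in~\eqref{eq:sandwich}.

Let $P=(U,c)\in\cP_j$, so that $P^+\subset c+K_j(c)/24$. The function $G_j-\ell_P+\gamma_j\|\cdot-c\|^2$ differs from $H_j$ by an affine function. By~\eqref{eq:flat} it takes values in $[0,\delta/24]$ on $P^+$. Hence, if $x=\sum_v\lambda_vv$ is a convex combination of the vertices of $P^+$, then
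\begin{equation}\label{eq:interp}
\sum_v\lambda_vH_j(v)\le H_j(x)+\delta/24 .
\end{equation}
This gives the upper bound in~\eqref{eq:sandwich}.

Since $\cP_j$ covers $\R^d$, the convex function $G_{j-1}$ satisfies $-\delta\le G_{j-1}-H_j\le\delta/24$ everywhere. Summing over the levels and using $\sum_{i\le J}\delta_i\le11\delta_J\le11$, we get $|G_{j-1}-1-q-q/j|\le11$. So $G_{j-1}$ is admissible.

\paragraph{The new bodies.}
The same bounds on $G_{j-1}-H_j$ give
\[
\big|\Delta_{G_{j-1}}(x,v)-\Delta_{G_j}(x,v)-2\gamma_j\|v\|^2\big|\le3\delta .
\]
Also $0\le2\gamma_j\|v\|^2\le\Delta_{G_j}(x,v)/2$. If $v\in K_j(x)$, then $\Delta_{G_{j-1}}(x,v)\le4.5\,\delta\le5\delta_{j-1}$, so $v/5\in K_{j-1}(x)$. If $v\in K_{j-1}(x)$, then $\Delta_{G_j}(x,v)\le4\delta$, so $v/4\in K_j(x)$. The two bodies are $5$-comparable.

\paragraph{The new cells.}
Let $P=(U,c)\in\cP_j$ and $K':=K_{j-1}(c)/192$. Lemma~\ref{lem:shapes}(a) gives a shape $U^*$ with $Q_{U^*}\subset K'\subset\kappa Q_{U^*}$. By~\eqref{eq:fit} and $5$-comparability,
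\[
Q_{U^*}\subset\Lambda Q_U\qquad\text{and}\qquad Q_U\subset20K'\subset\Lambda Q_{U^*}.
\]
So $U^*$ is a candidate in step~4. The chosen shape $U'$ thus has $|Q_{U'}|\ge\kappa^{-d}|K'|$, and Lemma~\ref{lem:shapes}(b) yields
\[
192\,Q_{U'}\subset K_{j-1}(c)\subset(\Lambda/4)\,Q_{U'} .
\]
The center $c'$ of a child satisfies
\[
c'-c\in Q_U+Q_{U'}\subset21K'\subset K_{j-1}(c)/8 .
\]
By Lemma~\ref{lem:stable}, $48\,Q_{U'}\subset K_{j-1}(c')\subset\Lambda Q_{U'}$, so the child is fitted. Finally, the children of $P$ cover $P$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Write $\delta=\delta_j$ and $s:=3(j+1)\sqrt\delta$. Each set $P^+$ lies within distance $\sqrt\delta$ of its center, and $s+\sqrt\delta\le r_j$. So the retained cells cover $\B(w,s)$, and the vertices in the discarded constraints lie outside this ball.

By~\eqref{eq:interp}, every feasible $\ell$ satisfies $\ell\le H_j+\delta$ on $\B(w,s)$. The program is thus bounded. It is also feasible and has finitely many constraints, so it has a maximizer $\ell$. Dropping constraints cannot decrease the value, so $\ell(w)\ge G_{j-1}(w)\ge H_j(w)-\delta$.

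Put $\chi:=H_j+\delta-\ell$. Then $\chi\ge0$ on $\B(w,s)$, $\chi(w)\le2\delta$, and $\chi-\gamma_jq$ is convex. For $\|z-w\|=s$,
\[
\chi(z)+\chi(w)\ \ge\ 2\chi\Big(\frac{z+w}2\Big)+\frac{\gamma_js^2}2\ \ge\ 4\delta .
\]
Therefore $\chi(z)\ge2\delta\ge\chi(w)$. By convexity along rays from $w$, we have $\chi\ge2\delta$ outside the ball, that is, $\ell\le H_j-\delta$ there. Hence $\ell$ also satisfies the discarded constraints. It follows that $\ell\le G_{j-1}$, with equality at $w$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Time and Memory}\label{app:time}

\paragraph{Stored cells.}
Let $\rho_j:=402(j+1)^2$. At level $j$ we store only the cells with center in $\rho_j\B$. With each cell $P$ we keep $\ell_P$, the values of $G_j$ at the vertices of $P^+$, a counter and a running sum. By Lemmas~\ref{lem:pairs} and~\ref{lem:inv}, the number of ordered pairs of stored cells with centers within distance $3\sqrt d\,b_j$ is $O(W_j)$, where
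\begin{equation}\label{eq:W}
W_j:=(j+1)^{3d}\delta_j^{-d/2},\qquad\sum_{j\le J}W_j\lesssim\eps^{-d/2}=n^{d/(d+4)} .
\end{equation}
In particular, $O(W_j)$ cells are stored. We file their centers in a grid of side $b_j$, which has $O(W_j)$ boxes. Scanning the $5^d$ boxes around a center finds all stored centers within distance $2b_j$ of it. Doing this for all stored cells costs $O(W_j)$.

Only cells with center in $2\B$ receive observations, so only these can be marked. Since $2+2b_j\le\rho_j$, the scan gives their exact numbers $N_P$.

\paragraph{Passing to the next level.}
A child with center in $\rho_{j-1}\B$ has all its parents centered in $(\rho_{j-1}+1)\B$. We run step~4 for these parents only. Each parent $(U,c)$ has $O(1)$ candidate shapes by Lemma~\ref{lem:shapes}(c). It has $O(1)$ children because $Q_U\subset\Lambda Q_{U'}$.

By convexity, the inclusion $192\,Q_{U'}\subset K_{j-1}(c)$ can be checked at the vertices of $192\,Q_{U'}$. A candidate is rejected at once if one of these vertices has norm above $\sqrt{\delta_j}$. So the tests, and the data stored with the children, require $O(1)$ values and supporting functions of $G_{j-1}$ at points of $\B(c,\sqrt{\delta_j})$.

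By Lemma~\ref{lem:local}, each of these comes from a linear program in $d+1$ variables that involves only cells with center in $\B(c,b_j)$. These cells are stored, since $\rho_{j-1}+1+b_j\le\rho_j$. A linear program with a fixed number of variables can be solved deterministically in time linear in the number of constraints \cite{megiddo}. By the pair count, all the programs of level $j$ together cost $O(W_j)$.

We remove repeated children by sorting, and keep pointers from each parent to its children. By~\eqref{eq:W}, the total cost over all levels is $O(n^{d/(d+4)}\log(2n))$.

\paragraph{Locators.}
For $y\in2\B$, we can find a level-$j$ cell containing $y$ in time $O(J+1)$. Indeed, we find a level-$J$ cell containing $y$ by rounding, and then repeatedly move to a child containing $y$. Lookup tables reduce this to constant time. Put
\[
s:=1+\Big\lfloor\frac{\log_5n}{d(d+4)}\Big\rfloor,\qquad M:=\lceil5^s\Lambda\rceil,\qquad\text{so that}\qquad M^d\lesssim n^{1/(d+4)} .
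\]
Let $\pi_J(x)$ be a level-$J$ cell containing $x$. For $j<J$, let $j':=\min\{j+s,J\}$ and $P'=(U',c'):=\pi_{j'}(x)$. By induction, $x\in P'^+$. Split $P'^+$ into $M^d$ translates of $(2/M)Q_{U'}$, and let $y\in2\B$ be the center of the piece containing $x$. Define $\pi_j(x)=(U,c)$ to be the level-$j$ cell that the descent finds for $y$. Lemmas~\ref{lem:stable} and~\ref{lem:inv} give
\[
2Q_{U'}\subset\tfrac1{24}K_{j'}(c')\subset\tfrac16K_{j'}(y)\subset\tfrac{5^s}6K_j(y)\subset5^sK_j(c)\subset MQ_U .
\]
Hence $x-y\in Q_U$. Since $y\in c+Q_U$, we get $x\in\pi_j(x)^+$, as required.

As soon as level $j$ is built, we tabulate the result of the descent for all piece centers in $2\B$ of all stored level-$j'$ cells. By~\eqref{eq:W}, the tables have
\[
O\Big(M^d\Big(\sum_jW_j+JW_J\Big)\Big)=O\big(n^{(d+1)/(d+4)}\big)
\]
entries in total. Each entry costs $O(J+1)$ to fill, so all tables are built in time $O(n)$.

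Computing $\pi_j(x)$ then takes at most $J/s+1=O(1)$ lookups. Each observation is therefore processed in $O(1)$ time and discarded, and each prediction takes $O(1)$ time. \qed

\section{Risk Bounds}

Let $u_j:=G_j-F_j$. For $j\ge1$ we have $H_j-F_{j-1}=u_j$. So~\eqref{eq:sandwich} says that, for $P\in\cP_j$,
\begin{equation}\label{eq:u}
u_j-\delta_j\ \le\ u_{j-1}\ \le\ u_j+\frac{\delta_j}{24}-\delta_j\mathbf 1\{P\text{ is marked}\}\qquad\text{on }P^+ .
\end{equation}
In particular, on every data set,
\begin{equation}\label{eq:drift}
|u_0-u_k|\le\sum_{j=1}^k\delta_j\le11\,\delta_k\qquad\text{on }\R^d .
\end{equation}
Call a cell $P\in\cP_j$ with $j\ge1$ \emph{starved} if it received fewer than $m_P$ observations. Call it \emph{faulty} if it is not starved and the mean of $\bar Y_i-f(X_i)$ over its observations exceeds $\delta_j$ in absolute value.

\subsection{The Error in the Absence of Nearby Faults}

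\begin{lemma}\label{lem:det}
Let $x\in\R^d$ and $0\le k\le J$. Suppose that, for every $j>k$, no faulty cell of $\cP_j$ has its center in $\B(x,b_j)$. Then the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $u_k\ge0$ on $\B(x,b_k)$.
\item If also $x\in\B$ and $\pi_j(x)$ is not starved for any $j>k$, then $u_k(x)\le8\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $u_J=1+q-f$ is nonnegative on $\R^d$, and it is at most $3\le8\delta_J$ on $\B$. We pass from a level $j>k$ to level $j-1$. Write $\delta=\delta_j$ and note that
\begin{equation}\label{eq:radii}
b_j-b_{j-1}\ge\big(1-1.1^{-1/2}\big)b_j\ge2r_j\ge r_j+\sqrt\delta .
\end{equation}
Let $P\in\cP_j$ have center $c\in\B(x,b_{j-1}+r_j)$. By~\eqref{eq:radii}, the cell $P$ is not faulty and $c+K_j(c)\subset\B(x,b_j)$. Consider the concave function $\varphi:=\ell_P+\delta-F_j$. By~\eqref{eq:flat} and the induction hypothesis,
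\[
0\le u_j\le\varphi\le u_j+\delta\qquad\text{on }c+K_j(c).
\]
Lemma~\ref{lem:harnack} with $\eta=1/24$ gives $\max_{P^+}\varphi\le1.1\min_{P^+}\varphi$. All inputs sent to $P$ lie in $P^+$. If $P$ is not starved, then $S_P$ is within $\delta$ of the mean of $\varphi$ over these inputs. We obtain two facts.
\begin{enumerate}[label=(\roman*)]
\item If $P$ is marked, this mean is at least $3\delta$. So $\varphi\ge2\delta$ on $P^+$, and hence $u_j\ge\delta$ on $P^+$.
\item If $P$ is neither marked nor starved, this mean is at most $5\delta$. So $u_j\le\varphi\le6\delta$ on $P^+$.
\end{enumerate}

For (a), let $w\in\B(x,b_{j-1})$. The discussion above applies to every cell with center in $\B(w,r_j)$. By (i) and $u_j\ge0$, the right-hand side of~\eqref{eq:lp} is at least $F_{j-1}(v)$ for all these cells. An affine function supporting $F_{j-1}$ at $w$ is therefore feasible for the program of Lemma~\ref{lem:local}. Hence $G_{j-1}(w)\ge F_{j-1}(w)$.

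For (b), take $P=\pi_j(x)$, whose center is within $\sqrt\delta$ of $x$. If $P$ is marked, then~\eqref{eq:u} and $u_j(x)\le8\delta$ give $u_{j-1}(x)\le7\delta+\delta/24$. Otherwise,~\eqref{eq:u} and (ii) give $u_{j-1}(x)\le6\delta+\delta/24$. Both bounds are below $8\delta/1.1=8\delta_{j-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Risk}

Let $X$ be the test input. Call a level $j\in\{1,\dots,J\}$ \emph{bad} if $\pi_j(X)$ is starved, or if some faulty cell of $\cP_j$ has its center in $\B(X,b_j)$. Let $k$ be the largest bad level, with $k=0$ if there is none.

Lemma~\ref{lem:det} gives $0\le u_k(X)\le8\delta_k$. By~\eqref{eq:flat}, the error $\hat f(X)-f(X)$ is within $\delta_0$ of $u_0(X)$. Together with~\eqref{eq:drift}, this gives $|\hat f(X)-f(X)|\le20\,\delta_k$. Therefore
\begin{equation}\label{eq:sum}
R_{n,p}(\hat f)\le20^p\Big(\eps^p+\sum_{j=1}^J\delta_j^p\,\Pr(j\text{ is bad})\Big).
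\end{equation}
Fix $j$, write $\delta=\delta_j$, and condition on the observations read at the levels above $j$. This fixes $\cP_j$, $\pi_j$ and the thresholds $m_P$.

\paragraph{Faulty cells.}
Condition also on $X$ and on the inputs of the current batch. We use the standard analysis of truncated means, as in \cite{bcl}. We have $|Y_i-\bar Y_i|\le\delta Y_i^2/4$ and $\E Y_i^2\le2$, so $|\E\bar Y_i-f(X_i)|\le\delta/2$. The variables $\bar Y_i-\E\bar Y_i$ are independent and bounded by $2/\delta$. Their variances are at most $1$, because clipping is $1$-Lipschitz. By Bernstein's inequality, a cell with $m\ge m_P$ observations is faulty with probability at most
\begin{equation}\label{eq:bern}
2\exp\Big(-\frac{m\delta^2/4}{2+2/3}\Big)\le2e^{-m_P\delta^2/11}=\frac{2e^{-dj}}{N_P}.
\end{equation}
If $N$ cells have their centers in $\B(X,b_j)$, then each of them has $N_P\ge N$. So the probability that one of them is faulty is at most $2e^{-dj}$.

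\paragraph{Starved cells.}
Now condition only on the earlier levels. The test input and the $n_j$ inputs of the batch are exchangeable. Send all $n_j+1$ of them through $\pi_j$. At most $\sum_P(m_P+1)$ of these points land in a cell $P$ that holds fewer than $m_P$ of the others, where the sum is over the cells with center in $2\B$.

The pair count preceding~\eqref{eq:W} gives $\sum_PN_P\lesssim W_j$ for these cells. Since $N_P\ge1$ and $\log N_P\le N_P$, we get $\sum_P(m_P+1)\lesssim j\,\delta^{-2}W_j$. Exchangeability and $n_j+1\ge\gamma_jn$ now give
\[
\Pr\big(\pi_j(X)\text{ is starved}\big)\lesssim\frac{(j+1)^{3d+3}}{n\,\delta_j^{(d+4)/2}}=(j+1)^{3d+3}\,(1.1)^{-j(d+4)/2}.
\]

\paragraph{Conclusion.}
Since $e^{-d}\le(1.1)^{-(d+4)/2}$, the last bound also holds for $\Pr(j\text{ is bad})$. Inserting it in~\eqref{eq:sum} yields
\[
R_{n,p}(\hat f)\lesssim\eps^p\sum_{j\ge0}(j+1)^{3d+3}\,(1.1)^{-j\left(\frac{d+4}2-p\right)}\lesssim\eps^p ,
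\]
because $p<(d+4)/2$. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) Permute the observations uniformly at random and split them into two halves. Run Algorithm~\ref{alg} on each half, and use its output to predict on the other half.

The risk proof used only two properties of the data. Given the earlier batches, the test input and the inputs of the current batch must be exchangeable. Given also which points these are, the noise variables of the batch must be independent and centered, with variance at most $1$. Both properties hold when the test input occupies any fixed position in the other half. Averaging over the positions proves the claim.

(b) Run the algorithm with $\eps:=(\log n/n)^{2/(d+4)}$ and $m_P:=22\,\delta_j^{-2}\log n$. The time bound still holds, since $\eps$ has increased and is at most $1$. Let $V$ be the set of vertices of the cells of $\cP_0$ with center in $2\B$. The values of $G_0$ on $V$ are computed as in Appendix~\ref{app:time}. Let $\tilde f$ be the supremum of the $1$-Lipschitz affine functions $\ell$ with $\ell\le G_0-q$ on $V$. This function is convex and $1$-Lipschitz. It is always $O(1)$ on $\B$, because $G_0$ is admissible.

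At most $n$ cells receive an observation. By the first inequality in~\eqref{eq:bern}, with probability at least $1-2/n$ no cell is faulty. On this event, Lemma~\ref{lem:det}(a) gives $G_0-q\ge f$ everywhere, and hence $\tilde f\ge f$.

For the other direction, write $x\in\B$ as a convex combination $\sum_v\lambda_vv$ of the vertices of a level-$0$ cell. By~\eqref{eq:flat} and the convexity of $q$,
\[
\tilde f(x)\le\sum_v\lambda_v(G_0-q)(v)\le f(x)+u_0(x)+\delta_0 .
\]
So on the same event $|\tilde f(X)-f(X)|\le20\,\delta_k$, where $k$ is the largest level at which $\pi_k(X)$ is starved, or $0$ if there is none. The probability of starvation at level $j$ is again $O\big((j+1)^{3d+3}(1.1)^{-j(d+4)/2}\big)$. Hence $R_{n,p}(\tilde f)\lesssim\eps^p+1/n\lesssim\eps^p$.

(c) Partition the sphere into $O(1)$ pieces, each contained in a cap $\{\theta:\ip\theta e\ge1/\sqrt2\}$ around some unit vector $e$. On such a piece, replace the observation $(\theta,Y)$ by
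\[
\Big(\frac{\theta}{\ip\theta e}-e,\ \frac{Y}{\sqrt2\,\ip\theta e}\Big).
\]
The new input lies in the unit ball of $e^\perp\cong\R^d$, and the new noise has variance at most $1$. By homogeneity of $h$, the new regression function is $x\mapsto h(e+x)/\sqrt2$, which satisfies~\eqref{eq:class}.

Apply Theorem~\ref{thm:main} on each piece and undo the scaling, predicting $0$ on a piece with no data. Suppose that a piece has probability $w>0$ and receives $n'$ observations. Then $\E[1/(n'+1)]\le1/(nw)$. By Jensen's inequality, the piece contributes
\[
O\big(w\,(nw)^{-4/(d+4)}\big)=O\big(n^{-4/(d+4)}\big)
\]
to the squared risk. Summing over the pieces finishes the proof. \qed

\end{document}
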